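# On the Absolute Error of Class Probabilities Obtained from a Bipartite Ranking Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately class probabilities can be recovered from a good bipartite ranking model. Narasimhan and Agarwal showed that calibrating a model with normalized ranking regret $\Delta$ gives *squared* error at most $2\sqrt{\Delta}$, and hence absolute error of order $\Delta^{1/4}$. In this paper, we show that the *absolute* error is itself of order $\sqrt{\Delta}$, with no regularity conditions, and we find the optimal constants. With access to the distribution, a monotone transform achieves absolute error at most $\sqrt{R\Delta}$, where $R\le1$ is the range of the class probability function. This is asymptotically exact on every distribution with an atomless marginal. With access to $n$ examples, isotonic regression achieves $\sqrt{4\Delta/3}+O(n^{-1/3})$, and no procedure can improve either the constant $4/3$ or the order of the remainder. As a consequence, the square-root transfer from ranking to classification holds simultaneously for all instance-dependent costs.

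## 1 Introduction

A bipartite ranking model is often reused for other tasks. Its scores are thresholded to make decisions, or passed through a monotone map for class probability estimation (CPE). Narasimhan and Agarwal [1] justified both practices through *weak* regret transfer bounds, in which the transform may depend on the distribution or on a sample. They bounded the cost-sensitive classification regret and the squared-error regret by multiples of the square root of the ranking regret.

Many uses of a CPE model depend on a stronger measure, its mean absolute distance from the true class probabilities. This distance is the worst regret of acting on the model when costs vary between instances, and it bounds the bias of the model on every subpopulation. It is also the quantity through which the bounds from CPE to classification and ranking pass [1, Theorems 1 and 2]. For this distance, the results of [1] give only the fourth root of the ranking regret.

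We replace the fourth root by a square root and show that the resulting bounds are optimal. Table 1 gives a summary. To guarantee absolute error $\epsilon$, the earlier bounds require ranking regret of order $\epsilon^4$ and roughly $\epsilon^{-4}$ calibration examples. We show that the correct orders are $\epsilon^2$ and $\epsilon^{-3}$.

| Quantity | From [1] | This paper |
|---|---|---|
| Absolute error, given the distribution | $\sqrt2\,\Delta^{1/4}$ | $\sqrt{R\Delta}$ |
| Absolute error, given a sample | $\sqrt2\,\Delta^{1/4}+O\big((\ln n/n)^{1/4}\big)$ | $\sqrt{4\Delta/3}+O(n^{-1/3})$ |
| Squared-error regret, given a sample | $2\sqrt\Delta+O\big((\ln n/n)^{1/2}\big)$ | $\sqrt{\Delta/3}+O(n^{-2/3})$ |

Table 1: Here $\Delta$ is $2p(1-p)$ times the ranking regret, and $p$ is the probability of the positive class. The first two rows are the main results, and the third is a by-product.

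The main idea is to write the ranking regret as an average of ranking *errors* in noise-free problems, one for each level set of the class probability function. Treating ranking as a continuum of level-set problems goes back to Clémençon and Vayatis [2], and averaging classifiers to estimate a probability goes back to the probing reduction [3]. We use this decomposition to show that noise-free problems are the worst case of calibration for every jointly convex measure of error. We then solve the noise-free case exactly.

Besides [1], the closest work is that of Menon et al. [4], who relate the empirical squared error of isotonic regression to the empirical AUC. Clémençon et al. [5] bound the Kendall distance to an optimal ranking by a power of the ranking regret, under a noise condition. Xu et al. [6] bound the squared error of regression from a ranking with small Kendall error. More recently, Pu et al. [7] transfer AUC regret to accuracy on a finite list, with a constant depending on the list size and a margin, and [8, 9] give identities connecting the AUC with proper scores. To our knowledge, no square-root bound on the absolute error was known for general distributions.

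Section 2 fixes notation and recalls the bounds of [1]. Section 3 treats the best transform given the distribution, and Section 4 treats calibration and sample-based transforms. Proofs are in the appendix.

## 2 Preliminaries and Background

Let $D$ be a distribution on $X\times\{\pm1\}$ with marginal $\mu$ on $X$. For $(x,y)\sim D$, write $Y=(y+1)/2$, $\eta(x)=\mathbf P(y=1\mid x)$ and $p=\mathbf P(y=1)\in(0,1)$. Set
$$q=\min(p,1-p),\qquad R=\operatorname{ess\,sup}\eta-\operatorname{ess\,inf}\eta .$$
A prime on a random variable denotes an independent copy, and $\operatorname{sgn}$ is the sign function with $\operatorname{sgn}(0)=0$. Inside expectations we abbreviate $f(x),f(x')$ to $f,f'$, and similarly for other functions. All functions and procedures are measurable. The set of nondecreasing functions from $\mathbb R$ to $[0,1]$ is $\mathcal G_{\rm inc}$.

**Bipartite Ranking.** For a real score $s$ and a label $Z\in\{0,1\}$ with any joint law, let
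$$\operatorname{mis}(s,Z)=\mathbf E\big[Z(1-Z')\big(1-\operatorname{sgn}(s-s')\big)\big].$$
The ranking error of $f:X\to\mathbb R$, which is one minus its AUC with ties counted as one half, is $\operatorname{mis}(f,Y)/(2p(1-p))$. Its excess over the smallest possible value is $\operatorname{regret}^{\rm rank}_D[f]$. We use the normalization
$$\Delta[f]=2p(1-p)\operatorname{regret}^{\rm rank}_D[f].$$

**Binary CPE.** For $\widehat\eta:X\to[0,1]$, the absolute error and the squared-error regret are
$$\operatorname{abs}_D[\widehat\eta]=\mathbf E|\widehat\eta-\eta|,\qquad \operatorname{regret}^{\rm sq}_D[\widehat\eta]=\mathbf E(\widehat\eta-\eta)^2 .$$
They satisfy $\operatorname{regret}^{\rm sq}_D\le\operatorname{abs}_D\le(\operatorname{regret}^{\rm sq}_D)^{1/2}$. As in [1], $\operatorname{Cal}_{D,f}$ denotes a minimizer of $\mathbf E(g(f)-Y)^2$ over $g\in\mathcal G_{\rm inc}$. Any minimizer of the same error on a sample $S$ is denoted $\widehat{\operatorname{Cal}}_{S,f}$. One can be computed by the pool adjacent violators algorithm.

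**Classification with Instance-Dependent Costs.** Given $c:X\to[0,1]$, let a false positive at $x$ cost $c(x)$ and a false negative cost $1-c(x)$ (cf. [10]). A CPE model gives the classifier that predicts $+1$ when $\widehat\eta(x)>c(x)$. Its regret is
$$\operatorname{regret}^{c}_D[\widehat\eta]=\mathbf E\big[|\eta-c|\,\big|\mathbf 1(\widehat\eta>c)-\mathbf 1(\eta>c)\big|\big].$$
The integrand is at most $|\widehat\eta-\eta|$. It approaches this value as $c(x)$ tends to $\widehat\eta(x)$ from the side of $\eta(x)$. Hence
$$\sup_{c:X\to[0,1]}\operatorname{regret}^{c}_D[\widehat\eta]=\operatorname{abs}_D[\widehat\eta].\tag{1}$$

**Regret Transfer Bounds.** In this notation, the bounds we improve read as follows.

**Theorem 1** ([1], Theorems 4, 14 and 16). *Let $(D,f)$ satisfy the regularity conditions of [1, Definition 12]. For each constant cost $c\in(0,1)$, the best threshold on $f$ has cost-sensitive regret at most $\sqrt{\Delta[f]}$. Moreover, $\operatorname{regret}^{\rm sq}_D[\operatorname{Cal}_{D,f}\circ f]\le2\sqrt{\Delta[f]}$, and with probability at least $1-\delta$ over $S\sim D^n$,*
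$$\operatorname{regret}^{\rm sq}_D[\widehat{\operatorname{Cal}}_{S,f}\circ f]\le2\sqrt{\Delta[f]}+96\sqrt{\frac{2\ln n}{n}}+2\sqrt{\frac{2\ln(8/\delta)}{n}} .$$

Conclusions of this form cannot by themselves give absolute error below order $\Delta^{1/4}$, whatever their constants. To see this, let $\eta$ be uniform on $[0,1]$ and round it to the midpoints of bins of width $\sigma$. The squared-error regret is $\sigma^2/12$ and the regret at every constant cost is at most $\sigma^2/8$, but the absolute error is $\sigma/4$.

## 3 Regret Transfer Bounds from Bipartite Ranking to Absolute Error

This section considers the idealized setting in which $D$ is known. We first give an upper bound, and then show that it is asymptotically exact for each distribution with an atomless marginal. The starting point is a rewriting of the ranking regret formula of Clémençon et al. [11].

**Lemma 2 (Decomposition into noise-free problems).** *For $c\in(0,1)$, let $Z_c=\mathbf 1(\eta(x)>c)$. Every $f:X\to\mathbb R$ satisfies*
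$$\Delta[f]=\int_0^1\operatorname{mis}(f,Z_c)\,dc .$$

For a random variable $T\in[0,1]$ with survival function $\bar F_T(t)=\mathbf P(T>t)$, define
$$\mathcal E(T)=\int_0^1\big(\bar F_T(t)-\mathbf ET\big)^2dt=\mathbf ET\,(1-\mathbf ET)-\tfrac12\mathbf E|T-T'| .\tag{2}$$
The two expressions agree because $\int_0^1\bar F_T^2=\mathbf E\min(T,T')$. Formulas of this kind for the optimal AUC are classical [12, 13]. If $H$ is absolutely continuous on $[0,1]$ with $H(0)=H(1)=0$ and $H'\in L^2$, then the Cauchy–Schwarz inequality gives
$$\mathbf EH(T)=\int_0^1H'(t)\big(\bar F_T(t)-\mathbf ET\big)\,dt\le\|H'\|_2\sqrt{\mathcal E(T)} .\tag{3}$$

We also need standard properties of isotonic regression. The following is a version of [1, Lemma 13] without regularity conditions.

**Lemma 3 (Properties of isotonic regression).** *Let $(s,Z)$ have any law on $\mathbb R\times\{0,1\}$. A minimizer $g\in\mathcal G_{\rm inc}$ of $\mathbf E(g(s)-Z)^2$ exists. The variable $T=g(s)$ is almost surely unique and satisfies:*

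1. *$\mathbf P(Z=1\mid T)=T$;*
2. *$\mathbf E[(Z-T)h(s)]\le0$ for every bounded nondecreasing $h$;*
3. *$\operatorname{mis}(T,Z)=\mathcal E(T)\le\operatorname{mis}(s,Z)$.*

**Definition 4 (Optimal absolute-error transform).** *For any $D$ and $f$, let*
$$\operatorname{Med}_{D,f}\in\operatorname*{argmin}_{g\in\mathcal G_{\rm inc}}\operatorname{abs}_D[g\circ f].$$

This is the isotonic median regression of $\eta$ on $f$. It exists by Helly's selection theorem and dominated convergence.

**Theorem 5 (Idealized transfer bound for absolute error).** *For every $D$ and every $f:X\to\mathbb R$,*
$$\operatorname{abs}_D[\operatorname{Med}_{D,f}\circ f]\le\sqrt{R\,\Delta[f]}\le\sqrt{2p(1-p)\operatorname{regret}^{\rm rank}_D[f]} .$$

**Theorem 6 (Exactness on every atomless distribution).** *Let $D$ have an atomless marginal. Then*
$$\lim_{d\downarrow0}\ \frac1{\sqrt d}\ \sup_{f:\,\Delta[f]\le d}\ \inf_g\ \operatorname{abs}_D[g\circ f]=\sqrt R ,$$
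*whether $g$ ranges over $\mathcal G_{\rm inc}$ or over all functions from $\mathbb R$ to $[0,1]$.*

Thus, on such distributions, no margin, density or smoothness condition improves the exponent unless $\eta$ is constant. The leading constant depends on $D$ only through the range of $\eta$.

**Remark 7.** The last expression in Theorem 5 is the bound that [1] obtains for a constant cost. By (1), the same bound holds for all instance-dependent costs at once, using a single transform that does not depend on the costs.

## 4 Regret Transfer Bounds from Bipartite Ranking to Calibrated CPE

The transform $\operatorname{Med}_{D,f}$ uses the joint law of $f$ and $\eta$, which the law of scores and labels does not determine. We now turn to $\operatorname{Cal}_{D,f}$, which can be estimated. We give its exact worst case, then a sample-based bound, and finally a lower bound for all sample-based procedures.

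Call $\phi:[0,1]^2\to[0,\infty)$ a *convex discrepancy* if it is continuous, jointly convex and zero on the diagonal. Put
$$H_\phi(t)=t\,\phi(t,1)+(1-t)\,\phi(t,0).$$

**Theorem 8 (Noise-free problems are the worst case).** *For every $(D,f)$, there is a random variable $T\in[0,1]$ with $\mathbf ET=p$ and $\mathcal E(T)\le\Delta[f]$ such that, for all convex discrepancies $\phi$,*
$$\mathbf E\,\phi\big(\operatorname{Cal}_{D,f}(f(x)),\eta(x)\big)\le\mathbf EH_\phi(T).$$
*Conversely, for every $T\in[0,1]$ with mean $p$, there is a pair $(D,f)$ with prior $p$, $\eta\in\{0,1\}$ and $\Delta[f]=\mathcal E(T)$ for which equality holds for all $\phi$.*

For absolute error, the resulting optimization over $T$ has a closed form. Define
$$\Lambda_p(d)=\begin{cases}\sqrt{4d/3}, & 0\le d\le q^2/3,\\[3pt] 2q-\dfrac{16q^3}{9(d+q^2)}, & q^2/3\le d\le 2q/3-q^2,\\[8pt] 2q(1-q)-6\big(q(1-q)-d\big)_+^2, & d\ge 2q/3-q^2.\end{cases}$$

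**Theorem 9 (Exact idealized transfer bound for calibration).** *For every $D$ and every $f:X\to\mathbb R$, the model $u=\operatorname{Cal}_{D,f}\circ f$ satisfies*
$$\operatorname{abs}_D[u]\le\Lambda_p(\Delta[f])\le\sqrt{\tfrac83\,p(1-p)\operatorname{regret}^{\rm rank}_D[f]},\qquad \operatorname{regret}^{\rm sq}_D[u]\le\tfrac12\Lambda_p(\Delta[f]).$$
*For each $p\in(0,1)$ and $d\ge0$, some $(D,f)$ with prior $p$ and $\Delta[f]\le d$ has $\operatorname{abs}_D[u]=\Lambda_p(d)$ and $\operatorname{regret}^{\rm sq}_D[u]=\frac12\Lambda_p(d)$.*

Theorem 14 of [1] therefore remains true with the absolute error in place of the smaller squared error, with $8/3$ in place of $8$, and without its assumptions. The same leading term is achieved from data.

**Theorem 10 (Sample-based transfer bound).** *Fix any $D$, any $f:X\to\mathbb R$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^n$, the model $\widehat\eta=\widehat{\operatorname{Cal}}_{S,f}\circ f$ satisfies both*
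$$\operatorname{abs}_D[\widehat\eta]\le\Lambda_p(\Delta[f])+7\Big(\frac{\ln(3/\delta)}n\Big)^{1/3}$$
*and*
$$\operatorname{regret}^{\rm sq}_D[\widehat\eta]\le\tfrac12\Lambda_p(\Delta[f])+41\Big(\frac{\ln(3/\delta)}n\Big)^{2/3}.$$

The orders of the two remainders are the familiar ones for isotonic regression (see [14], and [15] for convergence to the population projection). The contribution here is the ranking term. We include a short proof with explicit constants, using the offset symmetrization of Liang et al. [16].

The next result applies to every procedure that maps $(f,S)$ to a CPE model. The procedure may be randomized, may know $p$, and may use the instances themselves as well as their scores.

**Theorem 11 (Optimality of both terms).** *Let $X=[0,1]^3$ and fix $p$ and $n$. Suppose that a procedure satisfies*
$$\mathbf E_{S\sim D^n}\operatorname{abs}_D[\widehat\eta]\le\psi(\Delta[f])+\epsilon$$
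*for all $(D,f)$ with prior $p$, where $\psi$ is nondecreasing and $\psi(0)=0$. Then*
$$\psi(d)\ge\Lambda_p(d)-2\epsilon\quad\text{for all }d\ge0,\qquad\text{and}\qquad\epsilon\ge\frac{q}{16}\,n^{-1/3}.$$

**Remark 12.** Suppose such a bound holds for all $n$, with a fixed $\psi$ and a remainder tending to zero. Then $\psi\ge\Lambda_p$ everywhere, and integrating Theorem 10 over $\delta$ shows that $\psi=\Lambda_p$ is achieved. The two forms of weak transfer introduced in [1] therefore differ for absolute error. The best coefficient of $\sqrt\Delta$ is $1$ given the distribution and $2/\sqrt3$ given a sample, however large.

**Remark 13.** Theorem 8 and (3) give the bound $\|H_\phi'\|_2\sqrt{\Delta[f]}$ for any convex discrepancy with $H_\phi$ Lipschitz. If $H_\phi$ is also concave, the bound is attained at all small regrets by taking $\bar F_T=p+\lambda H_\phi'$ with small $\lambda>0$. For example, the squared Hellinger distance $\phi(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}$ has $H_\phi(t)=1-t^{3/2}-(1-t)^{3/2}$. Its optimal coefficient is $\frac32\sqrt{1-\pi/4}$.

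**Remark 14.** For an empirical distribution on distinct instances, the bound derived for the isotonic fit in [4, Proposition 2] is $\sqrt{\Delta/8}$ in our notation. This is smaller than the optimal $\sqrt{\Delta/3}$. The derivation there considers only a single pooled block, and its constant does not hold in general. For the labels $1,0,0,1,1,0$ in increasing order of score, the isotonic fit has squared error $2/9$, while $\sqrt{\Delta/8}=\sqrt5/12<2/9$.

## 5 Conclusion

We have shown that ranking regret controls the absolute error of class probabilities at the square-root rate, and therefore controls classification under arbitrary instance-dependent costs at that rate. The idealized bound is asymptotically exact on every distribution with an atomless marginal. Among sample-based procedures, isotonic regression has the optimal dependence on the ranking regret and the optimal order in the sample size.

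## References

[1] H. Narasimhan and S. Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. In *NIPS*, 2013.

[2] S. Clémençon and N. Vayatis. Overlaying classifiers: A practical approach to optimal scoring. *Constructive Approximation*, 32, 2010.

[3] J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. In *AISTATS*, 2005.

[4] A. K. Menon, X. Jiang, S. Vembu, C. Elkan, and L. Ohno-Machado. Predicting accurate probabilities with a ranking loss. In *ICML*, 2012.

[5] S. Clémençon, M. Depecker, and N. Vayatis. Ranking forests. *JMLR*, 14, 2013.

[6] Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. *JMLR*, 21, 2020.

[7] Y. Pu, D. Lian, and E. Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.

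[8] Ł. Delong and M. Wüthrich. Measures of predictive accuracy, miscalibration and discrimination. arXiv:2605.12679, 2026.

[9] Y. Baranovski. One curve, different weights: AUC, the Brier score, decision-weighted AUC, and the policy Youden index. arXiv:2611.14465, 2026.

[10] B. Zadrozny and C. Elkan. Learning and making decisions when costs and probabilities are both unknown. In *KDD*, 2001.

[11] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

[12] H. H. Barrett, C. K. Abbey, and E. Clarkson. Objective assessment of image quality. III. ROC metrics, ideal observers, and likelihood-generating functions. *JOSA A*, 15, 1998.

[13] S. Clémençon and N. Vayatis. Tree-based ranking methods. *IEEE Transactions on Information Theory*, 55, 2009.

[14] C.-H. Zhang. Risk bounds in isotonic regression. *Annals of Statistics*, 30, 2002.

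[15] L. van der Laan and M. van der Laan. Calibeating prediction-powered inference. arXiv:2604.21260, 2026.

[16] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

## A Proof of Lemma 2

*Proof.* Consider any pair $(s,Z)$ and let $m=\mathbf EZ$. Antisymmetry gives $\mathbf E[ZZ'\operatorname{sgn}(s-s')]=0$, so
$$\operatorname{mis}(s,Z)=m(1-m)-\mathbf E[Z\operatorname{sgn}(s-s')]=m(1-m)-\tfrac12\mathbf E[(Z-Z')\operatorname{sgn}(s-s')].\tag{4}$$
For $(s,Z)=(f,Y)$, conditioning on $x,x'$ replaces $Y-Y'$ by $\eta-\eta'$. The expression is then minimized by $f=\eta$. Therefore
$$\Delta[f]=\tfrac12\mathbf E\big[|\eta-\eta'|-(\eta-\eta')\operatorname{sgn}(f-f')\big]=\mathbf E\big[(\eta-\eta')_+\big(1-\operatorname{sgn}(f-f')\big)\big],$$
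where the second equality uses the symmetry between $x$ and $x'$. Substituting $(\eta-\eta')_+=\int_0^1Z_c(1-Z_c')\,dc$ gives the result. $\square$

We record one more consequence of (4). Conditioning on $s,s'$ and comparing with (2) shows that
$$T=\mathbf P(Z=1\mid s)\quad\Longrightarrow\quad\operatorname{mis}(s,Z)\ge\mathcal E(T),\ \text{ with equality if }s=T.\tag{5}$$

## B Proof of Lemma 3

*Proof.* By Helly's theorem, a minimizing sequence in $\mathcal G_{\rm inc}$ has a pointwise convergent subsequence. Its limit $g$ is a minimizer by dominated convergence. Strict convexity gives almost sure uniqueness of $T=g(s)$. Clipping to $[0,1]$ never increases the squared error, so any minimizer in $\mathcal G_{\rm inc}$ is also optimal among all bounded nondecreasing functions.

*Part 1.* If $a$ is Lipschitz on $[0,1]$, then $g+\epsilon\,a\circ g$ is nondecreasing for all sufficiently small $|\epsilon|$. Differentiating the error at $\epsilon=0$ gives $\mathbf E[(Z-T)a(T)]=0$. Lipschitz functions determine finite signed measures on $[0,1]$, so $\mathbf E[Z\mid T]=T$.

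*Part 2.* The function $g+\epsilon h$ is nondecreasing for $\epsilon\ge0$. The right derivative of the error at $0$, which is $-2\mathbf E[(Z-T)h(s)]$, must be nonnegative.

*Part 3.* The equality follows from Part 1 and (5). For the inequality, apply Part 2 with $h(t)=\mathbf E\operatorname{sgn}(t-s')$:
$$\mathbf E[Z\operatorname{sgn}(s-s')]\le\mathbf E[T\operatorname{sgn}(s-s')]=\tfrac12\mathbf E[(T-T')\operatorname{sgn}(s-s')]\le\tfrac12\mathbf E|T-T'| .$$
Since $\mathbf ET=\mathbf EZ$, the claim follows from (4) and (2). $\square$

## C Proof of Theorem 5

*Proof.* Fix $c\in(0,1)$. Apply Lemma 3 to $(f,Z_c)$ to obtain $T=g_c(f)$, and let $\theta_c=\mathbf 1(g_c>\frac12)\in\mathcal G_{\rm inc}$. Use Part 1, then (3) with $H(t)=\min(t,1-t)$, and then Part 3:
$$\mathbf E|\theta_c(f)-Z_c|=\mathbf E\min(T,1-T)\le\sqrt{\mathcal E(T)}\le\sqrt{\operatorname{mis}(f,Z_c)} .$$

For $N\ge1$ and $\tau\in(0,1)$, put $c_j=(j-\tau)/N$ for $j=1,\dots,N$. The function $N^{-1}\sum_j\theta_{c_j}$ belongs to $\mathcal G_{\rm inc}$, and $|N^{-1}\sum_jZ_{c_j}-\eta|\le1/N$ pointwise. The triangle inequality gives
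$$\operatorname{abs}_D[\operatorname{Med}_{D,f}\circ f]\le\frac1N+\frac1N\sum_{j=1}^N\sqrt{\operatorname{mis}(f,Z_{c_j})}.$$
Integrating over $\tau$ and letting $N\to\infty$, we obtain
$$\operatorname{abs}_D[\operatorname{Med}_{D,f}\circ f]\le\int_0^1\sqrt{\operatorname{mis}(f,Z_c)}\,dc .$$
For $c$ outside an interval of length $R$, the label $Z_c$ is almost surely constant and the integrand is zero. By the Cauchy–Schwarz inequality and Lemma 2, the integral is at most $\sqrt{R\Delta[f]}$. $\square$

## D Proof of Theorem 6

*Proof.* Theorem 5 gives the upper bound and settles the case $R=0$. Let $R>0$, fix an integer $m\ge1$, and put $k=2m+1$.

Since $\mu$ is atomless, for any $N$ we can partition $X$ into cells $X_1,\dots,X_N$ of mass $1/N$ in nondecreasing order of $\eta$, splitting level sets where necessary. Define
$$f=i\ \text{ on }X_i\text{ for even }i,\qquad f=i+k\ \text{ on }X_i\text{ for odd }i.$$
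For each $c$ there is an index $i_c$ such that, up to null sets, $Z_c=0$ on all cells before $i_c$ and $Z_c=1$ on all cells after it.

*Ranking regret.* A point with $Z_c=0$ in $X_i$ and a point with $Z_c=1$ in $X_j$ satisfy $i\le i_c\le j$. They can be tied or misordered only if $i=j=i_c$, or if $i$ is odd and $j-i\in\{1,3,\dots,k\}$. When $j-i=2a-1$, there are at most $a$ choices of odd $i$. Each pair of cells contributes at most $2/N^2$, so
$$\operatorname{mis}(f,Z_c)\le\frac2{N^2}\Big(1+\sum_{a=1}^{m+1}a\Big)\le\frac{(m+2)^2}{N^2}.$$
The left side vanishes outside an interval of length $R$. Lemma 2 thus gives $\Delta[f]\le R(m+2)^2/N^2$.

*Absolute error.* For odd $i\le N-k$, any model $g\circ f$ takes a single value on $X_i\cup X_{i+k}$. The two cells have equal mass, so
$$\int_{X_i\cup X_{i+k}}|g\circ f-\eta|\,d\mu\ \ge\int_{X_{i+k}}\eta\,d\mu-\int_{X_i}\eta\,d\mu=\int_0^1\Big(\int_{X_{i+k}}Z_c\,d\mu-\int_{X_i}Z_c\,d\mu\Big)dc .$$
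The last integrand is nonnegative, and it equals $1/N$ when $i<i_c<i+k$. Let
$$J_N=\Big\{c:\ \tfrac{k+1}N\le\mathbf P(\eta\le c)\le1-\tfrac{k+1}N\Big\}.$$
For $c\in J_N$ we have $k+1\le i_c\le N-k$, so exactly $m$ odd indices $i\in[1,N-k]$ satisfy $i<i_c<i+k$. The sets $X_i\cup X_{i+k}$ are disjoint. Summing over $i$ gives
$$\operatorname{abs}_D[g\circ f]\ge\frac mN\,|J_N|,$$
where the length $|J_N|$ tends to $R$ as $N\to\infty$.

Given $d>0$, take $N=\lceil(m+2)\sqrt{R/d}\,\rceil$. Then $\Delta[f]\le d$, and the lower limit of the ratio in the theorem is at least $\frac m{m+2}\sqrt R$. Letting $m\to\infty$ completes the proof. $\square$

## E Proof of Theorem 8

*Proof.* Let $u=\operatorname{Cal}_{D,f}(f(x))$. Lemma 3, applied to $(f,Y)$, gives $\mathbf E[\eta\mid u]=u$ and $\Delta[u]\le\Delta[f]$.

Using a regular conditional law of $\eta$ given $u$, define $T_c=\mathbf P(\eta>c\mid u)$, jointly measurable in $(u,c)$. Let $C$ be uniform on $(0,1)$ and independent of $x$, and set $T=T_C$ and $Z=Z_C$. Then
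$$\mathbf E[T\mid x]=\int_0^1\mathbf P(\eta>c\mid u)\,dc=\mathbf E[\eta\mid u]=u,\qquad\mathbf E[Z\mid x]=\eta .$$
In particular, $\mathbf ET=p$. Conditional Jensen's inequality, followed by the identity $\mathbf P(Z=1\mid u,C)=T$, gives
$$\mathbf E\phi(u,\eta)\le\mathbf E\phi(T,Z)=\mathbf EH_\phi(T).$$

It remains to bound $\mathcal E(T)$. For each $t$,
$$\bar F_T(t)-\mathbf ET=\int_0^1\big(\bar F_{T_c}(t)-\mathbf ET_c\big)\,dc .$$
Square this, apply Jensen's inequality and integrate over $t$. Then use (5) and Lemma 2:
$$\mathcal E(T)\le\int_0^1\mathcal E(T_c)\,dc\le\int_0^1\operatorname{mis}(u,Z_c)\,dc=\Delta[u]\le\Delta[f].$$

For the converse, let $x=(t,z)$, where $t$ has the law of $T$ and $z$ is independent and uniform on $[0,1)$. Put $Y=\eta(x)=\mathbf 1(z<t)$ and $f(x)=t$. Since $\mathbf E[Y\mid f]=f$, we have $\operatorname{Cal}_{D,f}\circ f=f$ almost surely. The optimal ranking error is zero, so $\Delta[f]=\mathcal E(T)$ by (5). Finally, $\mathbf E\phi(f,\eta)=\mathbf EH_\phi(T)$. $\square$

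## F Proof of Theorem 9

*Proof.* The discrepancies $|a-b|$ and $(a-b)^2$ have $H_\phi(t)=2t(1-t)$ and $H_\phi(t)=t(1-t)$, respectively. By Theorem 8, it suffices to show that
$$\max\big\{\mathbf E[T(1-T)]:\ T\in[0,1],\ \mathbf ET=p,\ \mathcal E(T)\le d\big\}=\tfrac12\Lambda_p(d).\tag{6}$$
The inequality $\Lambda_p(d)\le\sqrt{4d/3}$ then follows from (3), because $\int_0^1(1-2t)^2dt=1/3$.

Replacing $T$ by $1-T$ preserves both $\mathcal E$ and the objective, so we may assume $p=q$. Suppose $T^*$ has mean $q$, and its survival function on $(0,1)$ is $a+\lambda(1-2t)$ clipped to $[0,1]$, for some $a\in\mathbb R$ and $\lambda>0$. For each $t$, the value $\bar F_{T^*}(t)$ maximizes $(a+\lambda(1-2t))v-v^2/2$ over $v\in[0,1]$. Every $T$ of mean $q$ satisfies
$$\int_0^1\bar F_T=q,\qquad\int_0^1(1-2t)\bar F_T(t)\,dt=\mathbf E[T(1-T)],\qquad\int_0^1\bar F_T^2=\mathcal E(T)+q^2 .$$
Integrating the pointwise inequality therefore gives
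$$\lambda\,\mathbf E[T(1-T)]-\tfrac12\mathcal E(T)\le\lambda\,\mathbf E[T^*(1-T^*)]-\tfrac12\mathcal E(T^*).$$
Hence $T^*$ attains the maximum in (6) for $d=\mathcal E(T^*)$. The following three families have mean $q$ and the required form.

| Law of $T^*$ | Parameter | $\mathcal E(T^*)$ | $\mathbf E[T^*(1-T^*)]$ |
|---|---|---|---|
| $\bar F(t)=q+\lambda(1-2t)$ | $0<\lambda\le q$ | $\lambda^2/3$ | $\lambda/3$ |
| $\bar F(t)=2q(b-t)_+/b^2$ | $2q\le b\le1$ | $4q^2/(3b)-q^2$ | $q-2qb/3$ |
| uniform on $[q-b,q+b]$ | $0<b\le q$ | $q(1-q)-b/3$ | $q(1-q)-b^2/3$ |

Eliminating the parameters gives the three branches of $\frac12\Lambda_p$ for $0<d<q(1-q)$. For $d=0$, the maximum is zero by (3) and is attained by a Bernoulli variable. For $d\ge q(1-q)$, the constant $T=q$ is feasible, and it is optimal by concavity of $t(1-t)$. $\square$

## G Proof of Theorem 10

*Proof.* Write $g=\operatorname{Cal}_{D,f}$, $\widehat g=\widehat{\operatorname{Cal}}_{S,f}$, $u=g\circ f$ and $\beta=\ln(3/\delta)/n$. Let $P$ and $P_n$ denote expectation under $D$ and under the empirical distribution of $S$. Define
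$$\Gamma=P(\widehat\eta-Y)^2-P(u-Y)^2=\operatorname{regret}^{\rm sq}_D[\widehat\eta]-\operatorname{regret}^{\rm sq}_D[u].$$
Parts 1 and 2 of Lemma 3 give $P[(Y-u)(\widehat\eta-u)]\le0$, so $P(\widehat\eta-u)^2\le\Gamma$. It follows that $\operatorname{abs}_D[\widehat\eta]\le\operatorname{abs}_D[u]+\sqrt\Gamma$. By Theorem 9, it suffices to prove that $\Gamma\le41\beta^{2/3}$ with probability at least $1-\delta$.

Put $\sigma=2\beta^{1/3}$. If $\sigma>1$, the claim follows from $\Gamma\le1$. Assume from now on that $\sigma\le1$.

*Step 1: reduction to thresholds.* Let $\mathcal A$ consist of $\emptyset$, $\mathbb R$ and all half-lines $(t,\infty)$ and $[t,\infty)$. Fix $c\in(0,1)$ and put $A_c=\{g>c\}$ and $\widehat A_c=\{\widehat g>c\}$, both of which lie in $\mathcal A$. For $A\in\mathcal A$, define
$$h_{c,A}=(c-Y)\big(\mathbf 1(f\in A)-\mathbf 1(f\in A_c)\big).$$
Since $(a-Y)^2=Y^2+2\int_0^1(c-Y)\mathbf 1(a>c)\,dc$ for $a\in[0,1]$, we have
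$$\Gamma=2\int_0^1Ph_{c,\widehat A_c}\,dc .\tag{7}$$

We now abbreviate $h_{c,A}$ to $h_A$, and let $m_c=\mathbf P(|u-c|<\sigma)$. Apply Part 2 of Lemma 3 to the indicator of $A$, and Part 1 to the event $\{f\in A_c\}=\{u>c\}$. This gives
$$Ph_A\ge P\big[|u-c|\,\mathbf 1(f\in A\triangle A_c)\big]\ge\sigma\big(\mathbf P(f\in A\triangle A_c)-m_c\big)\ge\sigma Ph_A^2-\sigma m_c .$$
The first inequality shows in particular that $A_c$ minimizes $P[(c-Y)\mathbf 1(f\in A)]$ over $\mathcal A$. The same argument for the empirical distribution gives $P_nh_{\widehat A_c}\le0$. Writing $Ph=2(P-P_n)h+2P_nh-Ph$, we obtain
$$Ph_{\widehat A_c}\le V_c+\sigma m_c,\qquad\text{where}\quad V_c=\sup_{A\in\mathcal A}\big[2(P-P_n)h_A-\sigma Ph_A^2\big].\tag{8}$$
The supremum is measurable, since half-lines with rational endpoints suffice.

*Step 2: an exponential moment.* We show that $\mathbf E\exp(n\sigma V_c/25)\le3$.

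Let $z_1,\dots,z_n$ be the sample, let $z_1',\dots,z_n'$ be an independent copy, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Put $k_A=2h_A-\frac\sigma2h_A^2$, so that $|k_A|\le\frac52|h_A|$. By Jensen's inequality, the exponential moment does not decrease when $P$ is replaced by the empirical mean over the copy. After this replacement, $nV_c$ becomes
$$\sup_A\sum_{i=1}^n\Big[k_A(z_i')-k_A(z_i)-\frac\sigma2\big(h_A(z_i')^2+h_A(z_i)^2\big)\Big].$$
Swapping $z_i$ and $z_i'$ independently for each $i$ inserts the factor $\varepsilon_i$ before $k_A(z_i')-k_A(z_i)$ without changing the law. Splitting the supremum between the two samples and applying the Cauchy–Schwarz inequality gives
$$\mathbf Ee^{n\sigma V_c/25}\le\mathbf Ee^{\lambda M/2},\qquad\text{where}\quad\lambda=\frac{4\sigma}{25},\quad M=\sup_A\sum_{i=1}^n\Big[\varepsilon_ik_A(z_i)-\frac\sigma2h_A(z_i)^2\Big].$$

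Condition on the sample. Every $A\in\mathcal A$ either contains $A_c$ or is contained in it. Within each of these two families, the sets $A\triangle A_c$ are nested. The sums defining $M$ over one family are therefore partial sums, possibly empty, of a single sequence of independent terms $\varepsilon_ik_i-\frac\sigma2h_i^2$ with $|k_i|\le\frac52|h_i|$. Each term satisfies
$$\mathbf E_\varepsilon\exp\Big(\lambda\varepsilon_ik_i-\frac{\lambda\sigma}2h_i^2\Big)\le\exp\Big(\frac{25\lambda^2}8h_i^2-\frac{\lambda\sigma}2h_i^2\Big)=1 .$$
The maximal inequality for nonnegative supermartingales, applied to both families, yields $\mathbf P(\lambda M>t)\le2e^{-t}$ for $t\ge0$. Since $M\ge0$,
$$\mathbf Ee^{\lambda M/2}\le1+\int_0^\infty\tfrac12e^{t/2}\cdot2e^{-t}\,dt=3 .$$

*Step 3: integration over $c$.* By Jensen's inequality and Step 2, $\mathbf E\exp\big(\frac{n\sigma}{25}\int_0^1V_c\,dc\big)\le3$. Markov's inequality then gives $\int_0^1V_c\,dc\le25\beta/\sigma$ with probability at least $1-\delta$. Also, $\int_0^1m_c\,dc\le2\sigma$. On this event, (7) and (8) give
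$$\Gamma\le\frac{50\beta}\sigma+4\sigma^2=41\beta^{2/3}.\qquad\square$$

## H Proof of Theorem 11

*Proof.* *The ranking term.* Fix $d$, and let $T^*$ attain the maximum in (6). For an integer $M$, let $x=(t,j/M,z)$ have independent coordinates, where $t$ has the law of $T^*$, $j$ is uniform on $\{1,\dots,M\}$, and $z$ is uniform on $[0,1)$. Let $f(x)=t$. We compare two kinds of distribution with this marginal.

- Under $D_\circ$, the class probability is $\eta=t$. Thus $\Delta[f]=0$.
- Under $D_\xi$, for $\xi\in[0,1)^M$, the class probability is $\eta_\xi=\mathbf 1\big((z+\xi_j)\bmod1<t\big)$. As in Appendix E, $\Delta[f]=\mathcal E(T^*)\le d$ and $\mathbf E_x|f-\eta_\xi|=\Lambda_p(d)$.

All of these distributions have prior $p$. Draw $\xi$ uniformly and then draw $S\sim D_\xi^n$. Conditional on any sampled instances with distinct indices $j$, the labels are independent Bernoulli variables with means $t_i$, exactly as under $D_\circ$. The law of $S$ is therefore within total variation distance $n^2/M$ of $D_\circ^n$.

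The quantity $\mathbf E_x|\widehat\eta-f|$ lies in $[0,1]$ and depends only on $S$ and the procedure's own randomness. Under $D_\circ$ its expectation is at most $\psi(0)+\epsilon=\epsilon$. Under the mixture its expectation is thus at most $\epsilon+n^2/M$. The triangle inequality gives
$$\psi(d)+\epsilon\ \ge\ \mathbf E_\xi\,\mathbf E_{S\sim D_\xi^n}\,\mathbf E_x|\widehat\eta-\eta_\xi|\ \ge\ \Lambda_p(d)-\epsilon-\frac{n^2}M .$$
Letting $M\to\infty$ proves the first claim.

*The remainder.* We use Assouad's method (see [17]), with hypotheses chosen to keep $p$ fixed. Let $x$ be uniform on $X$ and let $f$ be its first coordinate. Put $K=\lceil n^{1/3}\rceil$ and $\gamma=q/(2K)$. Divide the range of $f$ into $K$ equal blocks, and let $a_j=p+(2j-K-1)\gamma$ for $j=1,\dots,K$.

For $\omega\in\{0,1\}^K$, let $\eta_\omega$ equal $a_j-\omega_j\gamma$ on the left half of block $j$ and $a_j+\omega_j\gamma$ on its right half. Each $\eta_\omega$ has mean $p$, takes values in $[q/2,1-q/2]$, and is a nondecreasing function of $f$. In particular, $\Delta[f]=0$ under every hypothesis.

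Consider two hypotheses that differ only in bit $j$. Their class probability functions are at $L^1$ distance $\gamma/K$ on block $j$. We have $\mathrm{KL}(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(a))\le(b-a)^2/(a(1-a))$ and $a_j(1-a_j)\ge q/4$. The divergence of the sample law with $\omega_j=1$ from that with $\omega_j=0$ is therefore at most
$$\frac nK\cdot\frac{4\gamma^2}q=\frac{nq}{K^3}\le\frac12 .$$
By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. For any output, the two errors on block $j$ sum to at least $\gamma/K$. Hence the two expected errors on that block sum to at least $\gamma/(2K)$. Averaging over $\omega$, summing over $j$, and using $K\le2n^{1/3}$, we conclude that
$$\epsilon\ge K\cdot\frac\gamma{4K}=\frac q{8K}\ge\frac q{16}\,n^{-1/3}.\qquad\square$$
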